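\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath,amsfonts}

\begin{document}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{\mathrm{negl}}
\mainmatter

\title{On the consensus of scoring rules and the Condorcet paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Consensus of scoring rules and the Condorcet paradox}
\institute{}
\maketitle

\begin{abstract}
We show that, under impartial culture with $K\to\infty$ alternatives, almost every profile on which all scoring rules have a common winner has no Condorcet winner, even a weak one. This holds uniformly in the number $n$ of individuals, with exactly three exceptions: $n=1,2,4$. We find the exponent of decay for fixed $n$ and for $n/\ln K\to\infty$. In the latter case, an alternative conditioned to win under all scoring rules typically loses a majority vote to $K^{1-3\pi^2/32+o(1)}$ others.
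\end{abstract}

Level $r$ consensus was proposed in \cite{MNV} as a condition that reconciles the scoring rules with the majority rule. We use the setting of \cite{MNV,Pol}, but write $\rho$ for a profile, since the number $\pi$ will be needed. There are $n$ individuals and a set $A$ of $K>2$ alternatives. A \emph{profile} is an element of $\mathcal P^n$, where $\mathcal P$ is the set of linear orders on $A$. An alternative $b$ \emph{defeats} $a$ if more than $n/2$ individuals prefer $b$ to $a$. Let $Z_a$ be the number of alternatives that defeat $a$. We call $a$ a \emph{Condorcet winner} if $Z_a=0$, so ties are allowed.

Numbers $S_1\geq\dots\geq S_K\geq0$ with $S_1>S_K$ define a \emph{scoring rule} $V_S$. Each $k$-th place earns $S_k$ points, and $V_S(\rho)$ consists of the alternatives with the largest total.

\begin{df}
An alternative $a$ is a \emph{common winner} of $\rho$ if $a\in V_S(\rho)$ for every scoring rule $V_S$.
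\end{df}

By Theorem 1 of \cite{MNV}, consensus of any level around an order makes its top alternative a Condorcet winner. By Theorem 2 of \cite{MNV}, this alternative is also a common winner if the level is at most $(K-1)!$. Poliakov \cite{Pol} proved that these low levels all coincide with level $1$. In \cite{NNS} level $1$ consensus was shown to be very improbable, and the same two conclusions were derived from a weaker condition called flexible consensus.

It is natural to go to the end of this road and assume only that a common winner exists. Does the majority rule then usually agree? Condorcet's classical example (see \cite{MTV}) shows that it need not. The closest earlier work is that of Merlin, Tataru and Valognes \cite{MTV0,MTV}, who treat $K=3$ and $n\to\infty$ under \emph{impartial culture}, i.e.\ the uniform distribution $\PP$ on $\mathcal P^n$. There the rules agree on about half of all profiles, while profiles like Condorcet's make up less than two percent. For large $K$, the unconditional probability of a Condorcet winner was studied by May \cite{May}, Sauermann \cite{Sau} and Pittel \cite{Pit}. These results do not answer our question, because it involves conditioning on a rare event that strongly favours one alternative.

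We show that for large $K$ the answer is the opposite of that for $K=3$. Let $\cU_a$ be the event that $a$ is a common winner, and $\cC_a$ the event that $a$ is a Condorcet winner. Put $\cU=\bigcup_a\cU_a$ and $\cC=\bigcup_a\cC_a$. We fix $a\in A$ and write $\QQ=\PP(\,\cdot\mid\cU_a)$.

Two exponents will appear. The first is
$$
\theta_n=1-\sum_{j=\lceil n/2\rceil}^{n}\frac1j .
$$
It is positive exactly when $n\notin\{1,2,4\}$. Indeed, for $n=2k-1\geq3$ the sum is less than $k\cdot\frac1k$. For even $n$ it decreases with $n$, and equals $\frac{13}{12}$ at $n=4$ and $\frac{19}{20}$ at $n=6$.

To define the second, put
$$
f(s)=\sqrt{s(1-s)},\qquad z_*=\frac1\omega\Big(f-\frac\omega2\Big)_+^2,\qquad W=\Big\{s\in[0,1]:f(s)\geq\frac\omega2\Big\},
$$
where $\omega\in(0,1)$ is determined by $\int_0^1(f+z_*)=1/\sqrt6$. This $\omega$ exists and is unique, because $\int_0^1f=\pi/8<1/\sqrt6$ and $\int_0^1z_*$ decreases continuously from $\infty$ to $0$ as $\omega$ runs over $(0,1)$. With $\xi=\sqrt{1-\omega^2}$, let
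$$
\gamma=\int_W\big((f'+z_*')^2-f'^2\big)=\frac{\xi^3}{3\omega^2}+\xi-\frac12\ln\frac{1+\xi}{1-\xi}.
$$
Numerically, $\omega\approx0.680$ and $\gamma\approx0.082$.

\begin{thm}
Under impartial culture the following statements hold as $K\to\infty$.
\begin{enumerate}
\item $\sup_{n\notin\{1,2,4\}}\QQ(\cC)\to0$. If $n\in\{1,2,4\}$, then $\QQ(\cC_a)\to1$.
\item If $n\notin\{1,2,4\}$ is fixed, then both $\QQ(\cC)$ and $\QQ(\cC_a)$ are $K^{-\theta_n+o(1)}$.
\item If $n/\ln K\to\infty$, then both $\QQ(\cC)$ and $\QQ(\cC_a)$ are $K^{-\gamma+o(1)}$. Moreover,
$$
\frac{\ln Z_a}{\ln K}\to1-\frac{3\pi^2}{32}\approx0.075\quad\text{in $\QQ$-probability.}
$$
\end{enumerate}
\end{thm}

The statements are asymptotic and make no claim about moderate $K$. We do not determine the rate of decay when $n\to\infty$ and $n=O(\ln K)$.

The idea is as follows. A common winner has to stay ahead of the best of $K-1$ opponents at every rank, and it does so only just. For large $n$ it then receives on average about $\frac n2+\frac\pi8\sqrt{2n\ln K}$ votes in a pairwise contest. To win all contests it would need $1/\sqrt6\approx0.408$ in place of $\pi/8\approx0.393$. Replacing many opponents by a deterministic barrier is an idea from the Brownian pursuit problem, see \cite{RK}. Paths conditioned to stay above a concave barrier are studied in \cite{FS}.

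We use the inequalities of Bernstein, Hoeffding and Harris, the G\"artner--Ellis theorem, and the following known facts.

\begin{itemize}
\item[(A)] The ranks in a uniform random order are negatively associated. This property is preserved by independent unions, and by applying functions, all increasing or all decreasing, to disjoint sets of variables \cite{JP}. A sum $T$ of negatively associated indicators with mean $\mu$ satisfies $\PP(T=0)\leq e^{-\mu}$ and $\PP(|T-\mu|\geq u)\leq2e^{-u^2/(2\mu+u)}$ \cite{DR}.

\item[(B)] Let $\Omega,\Omega'\subset\mathbb R^d$ have finite positive volume. Suppose that $y\wedge y'\in\Omega$ and $y\vee y'\in\Omega'$ whenever $y\in\Omega$, $y'\in\Omega'$, where $\wedge,\vee$ are the coordinatewise minimum and maximum. Then a uniform point of $\Omega$ is stochastically smaller than a uniform point of $\Omega'$. If $\Omega=\Omega'$, bounded decreasing functions of this point are nonnegatively correlated. These are the Holley and FKG inequalities, see \cite{KR}.

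\item[(C)] Let $F_n$ be the empirical distribution function of $n$ independent uniform points of $[0,1]$. Then $\PP(\sup_s|F_n(s)-s|>u)\leq2e^{-2nu^2}$ \cite{Mas}.

\item[(D)] If $\ell\to\infty$ and $n/\ell\to\infty$, then $(F_n(s)-s)\sqrt{n/(2\ell)}$ satisfies the large deviation principle in the uniform norm with speed $\ell$. Its good rate function is $\cE(y)=\int_0^1y'^2$ for absolutely continuous $y$ with $y(0)=y(1)=0$, and $\infty$ otherwise \cite{Wu}.
\end{itemize}

\begin{proof}
Put $\ell=\ln K$, $\Gamma=\{\frac1K,\dots,\frac{K-1}K\}$ and $v=v(s)=ns(1-s)$. Let $\eps\in(0,\frac1{100})$ be a constant, which can be taken arbitrarily small. A quantity is \emph{negligible}, written $\negl$, if it is at most $\exp(-K^c)$ for large $K$, where $c>0$ depends only on $\eps$. All estimates up to Lemma 4 inclusive are uniform in $n$.

For $s\in\Gamma$, let $N_b(s)$ be the number of individuals who put $b$ in one of the first $Ks$ places. Up to an additive constant, every score vector is a nonnegative combination of the vectors $(1,\dots,1,0,\dots,0)$. Hence
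$$
\cU_a=\{N_b\leq N_a\text{ on }\Gamma\text{ for all }b\}.
$$

Let $D(t\|s)=t\ln\frac ts+(1-t)\ln\frac{1-t}{1-s}$. For $j\in\{0,\dots,n\}$ and $s\in(0,1)$, put $I(j,s)=nD(\frac jn\|s)$ if $j\geq ns$, and $I(j,s)=0$ otherwise. For a constant $\alpha>0$ define the \emph{barrier}
$$
e_\alpha(s)=\max\{j:I(j,s)\leq\alpha\ell\},
$$
and write $e^\pm=e_{1\pm\eps}$. The barrier is nondecreasing, and $e_\alpha(s)>ns-1$.

If $d=j-ns\geq0$, then $I(j,s)=\int_{ns}^j\frac{(j-u)\,du}{u(1-u/n)}$, and the denominator differs from $v$ by at most $d$. So $I(j,s)\geq\frac{d^2}{2(v+d)}$, and $I(j,s)\leq\frac{d^2}{2(v-d)}$ if $d<v$. It follows that, uniformly in $s$,
\begin{equation}\label{bar}
e_\alpha(s)=ns+\sqrt{2\alpha\ell v}+O(\ell).
\end{equation}
By \cite{SZ}, $\PP(\mathrm{Bin}(n,s)\geq j)\geq1-\Phi(\sqrt{2I(j,s)})$, where $\Phi$ is the standard normal distribution function. Thus
\begin{equation}\label{zs}
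\PP\big(\mathrm{Bin}(n,s)\geq e_\alpha(s)\big)\geq K^{-\alpha-o(1)}.
\end{equation}

Let $q_0=0$ and $q_j=\min\{s:e^+(s)\geq j\}$ for $1\leq j\leq n$, and put $q=(q_1,\dots,q_n)$. Since $D$ is jointly convex, the sequence $q_0,\dots,q_n$ is convex and strictly increasing. For $j\geq ns$ we have $j\ln\frac1s-n\leq I(j,s)\leq j\ln\frac1s$. Therefore, for $1\leq j\leq n$,
\begin{equation}\label{q}
q_j\geq e^{-n/j}K^{-(1+\eps)/j},\qquad\text{and}\qquad e_\alpha(s)\geq j\ \text{ if }s\geq K^{-\alpha/j}.
\end{equation}
In particular, $e^+\geq1$ on $\Gamma$.

\begin{lm}
Let $R_1,\dots,R_n\in\{1,\dots,K\}$ be independent, and let $N(s)=|\{i:R_i\leq Ks\}|$. Suppose that
\begin{equation}\label{mean}
|\EE N(s)-ns|\leq K^{-1/3}\sqrt v+K^{-2/3}\quad\text{for all }s\in\Gamma.
\end{equation}
Then for $\alpha=1\pm\eps$
$$
\PP\big(N(s)>\max(1,e_\alpha(s))\text{ for some }s\in\Gamma\big)\leq K^{-\alpha+o(1)}.
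$$
If all $R_i$ are uniform, then $\PP(N\geq e^+\text{ on }\Gamma)\geq e^{-O(\ell^5)}$.
\end{lm}
\begin{proof}
We divide $\Gamma$ into three ranges.

First, let $v<K^{-3/5}$. If $s>\frac12$, then $I(n,s)\leq4v$, so $e_\alpha(s)=n$ cannot be exceeded. Among $s\leq\frac12$ only the largest $s$ in this range has to be considered. For it, $\PP(N(s)\geq2)\leq(\EE N(s))^2=O(K^{-6/5})$.

Next, let $K^{-3/5}\leq v\leq\ell^4$. By (\ref{bar}), the number $j=e_\alpha(s)+1$ takes $O(\ell^4)$ values here. As $N$ is nondecreasing, for each value $j\leq n$ only the largest corresponding $s$ has to be considered. Put $s'=\EE N(s)/n$. Then $|s'-s|\leq2K^{-1/30}s(1-s)$ by (\ref{mean}). Also $|\partial_uI(j,u)|=\frac{(j-nu)_+}{u(1-u)}$, and the numerator is $O(\ell^4)$ for $u$ between $s$ and $s'$. So $I(j,s')=I(j,s)+o(1)$, and Hoeffding's inequality gives
$$
\PP(N(s)\geq j)\leq e^{-I(j,s')}\leq2K^{-\alpha}.
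$$

Finally, let $v>\ell^4$. Split this range into $O(\ell^3)$ blocks, on each of which $\ln\frac s{1-s}$ varies by at most $\ell^{-2}$. On a block, $v$ is constant up to a factor $1+O(\ell^{-2})$. If $s_0$ is the first point of the block, then $N(s)-N(s_0)$ is a sum of independent indicators with mean $O(v/\ell^2)$. Write $\tilde N=N-\EE N$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-c\ell^2}$, for some absolute $c>0$,
\begin{equation}\label{osc}
|\tilde N(s)-\tilde N(s_0)|\leq\sqrt v\quad\text{throughout the block.}
\end{equation}
If (\ref{osc}) holds and $N$ exceeds $e_\alpha$ in the block, then $\tilde N(s_0)\geq(1-o(1))\sqrt{2\alpha\ell v}$. Since $\mathrm{Var}\,N(s_0)\leq(1+o(1))v$, Bernstein's inequality bounds the probability of this by $K^{-\alpha+o(1)}$. Adding up $O(\ell^4)$ bounds gives the first assertion.

For the second, write $\{N\geq e^+\text{ on }\Gamma\}$ as an intersection of $O(\ell^4)$ events. There is one for each value of $e^+$ on $\{v\leq\ell^4\}$, where only the smallest corresponding $s$ matters, and one for each block. Each has probability at least $K^{-2}$ by (\ref{zs}). For a block, apply (\ref{zs}) at $s_0$ with $\alpha=\frac32$ and use (\ref{osc}). All these events are decreasing in $R_1,\dots,R_n$, so Harris's inequality completes the proof of Lemma 1.
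\end{proof}

Our events do not depend on the names of the individuals, so we may generate the profile as follows. Let $x=(x_1\leq\dots\leq x_n)$ be an ordered sample of $n$ independent uniform points of $[0,1]$. Independently, take uniform orders $\sigma_1,\dots,\sigma_n$ on $A\setminus\{a\}$. Individual $i$ inserts $a$ into $\sigma_i$ at place $\lceil Kx_i\rceil$. Put
$$
X(s)=|\{i:x_i\leq s\}|,\qquad g(x)=\PP(\cU_a\mid x),\qquad p_i=\frac{\lceil Kx_i\rceil-1}{K-1}.
$$
Then $N_a=X$ on $\Gamma$, the function $g$ is decreasing, $|p_i-x_i|\leq1/K$ and $p_i\leq2x_i$. Let $\beta(x)$ be the probability, given $x$, that a specified opponent defeats $a$. It is the probability that a sum of independent indicators with means $p_1,\dots,p_n$ exceeds $n/2$.

\begin{df}
The vector $x$ is \emph{regular} if $|X(s)-ns|\leq K^{1/10}(1+\sqrt v)$ for all $s\in\Gamma$. It is \emph{admissible} if, in addition, $X\geq\max(1,e^-)$ on $\Gamma$.
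\end{df}

By Bernstein's inequality, $x$ is regular outside a negligible event. For $b\neq a$,
\begin{equation}\label{shift}
\EE(N_b(s)\mid x)=ns-\frac{X(s)-ns}{K-1}.
\end{equation}
Hence, given a regular $x$, Lemma 1 applies to the ranks of $b$.

\begin{lm}
\begin{enumerate}
\item If $x$ is regular and $X\geq e^+$ on $\Gamma$, then $g(x)\geq1-K^{-\eps+o(1)}$.
\item $\PP(\cU_a)\geq e^{-O(\ell^5)}$. So events negligible for $\PP$ are negligible for $\QQ$.
\item On $\cU_a$, outside a negligible event, $x$ is admissible and the following holds: if $\beta(x)\geq K^{-1+\eps}$, then $\cC$ fails and $\frac12K\beta(x)\leq Z_a\leq2K\beta(x)$.
\end{enumerate}
\end{lm}
\begin{proof}
Item 1 follows from Lemma 1 by a union bound over the opponents. Item 2 follows from item 1 and the second assertion of Lemma 1.

Fix $s\in\Gamma$. By (A) and (\ref{zs}), the probability that $N_b(s)<e^-(s)$ for all $b\in A$ is at most $\exp(-K^{\eps-o(1)})$. On $\cU_a$ we have $X(s)=\max_bN_b(s)\geq1$. This gives admissibility.

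For any $b$, define $\beta_b$ from the ranks of $b$ as $\beta$ was defined from those of $a$. Given the ranks of $b$, the variable $Z_b$ is a sum of negatively associated indicators with mean $(K-1)\beta_b$. By (A), outside a negligible event, $\frac12K\beta_b\leq Z_b\leq2K\beta_b$ for every $b$ with $\beta_b\geq K^{-1+\eps}$. On $\cU_a$ the ordered ranks of $b$ are at least those of $a$, so $\beta_b\geq\beta(x)$ for all $b$. This proves Lemma 2.
\end{proof}

The ranks of different opponents are dependent, and we condition on a rare event involving all of them. The next lemma deals with this difficulty.

\begin{lm}
Let $x$ be admissible.
\begin{enumerate}
\item $g(x)\leq2g(x\vee q)+\negl$.
\item Suppose that $n/\ell\to\infty$, $\sum p_i(1-p_i)=(\frac16+o(1))n$, and $\frac n2-\sum p_i\geq\sqrt{(1+\eps)n\ell/3}$. Then $g(x)\leq2\,\PP(\cU_a\cap\cC_a\mid x)+\negl$.
\end{enumerate}
\end{lm}
\begin{proof}
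Keep $x$ fixed, so that only $\sigma=(\sigma_1,\dots,\sigma_n)$ is random. The counting function of $x\vee q$ is $\min(X,e^+)$, so $x\vee q$ is also regular.

Divide $A\setminus\{a\}$ into groups of sizes between $K^{3/4}$ and $2K^{3/4}$. Let $\cF$ record the set of places occupied by each group in each $\sigma_i$. Given $\cF$, the arrangements inside the groups are uniform, and they are independent over both groups and individuals.

Consider either of the profiles $(x,\sigma)$ and $(x\vee q,\sigma)$. For $b$ in a group $G$,
$$
\EE(N_b(s)\mid\cF)=\frac1{|G|}\sum_{b'\in G}N_{b'}(s).
$$
The sum consists of negatively associated indicators. Apply (A) to them if $s\leq\frac12$, and to their complements otherwise. By (\ref{shift}) the relevant mean is $O(|G|(v+K^{-9/10}))$. So, with probability at least $1-2\exp(-K^{1/20})$,
$$
\EE(N_b(s)\mid\cF)=ns+O(K^{-7/20}\sqrt v+K^{-7/10}).
$$
Discarding a negligible set of values of $\cF$, we may thus assume that (\ref{mean}) holds given $\cF$, for every opponent and in both profiles.

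In the profile $(x,\sigma)$ we have $\cU_a=\bigcap_GU_G$, where $U_G$ says that $N_b\leq X$ on $\Gamma$ for all $b\in G$. By admissibility and Lemma 1,
$$
\PP(U_G\mid\cF)\geq1-2K^{3/4}K^{-1+\eps+o(1)}\geq\tfrac12.
$$
Suppose that each $E_b$ is an event determined by the places of $b$ in $\sigma$, with $\PP(E_b\mid\cF)\leq K^{-1-\eps+o(1)}$. By the independence of the groups, for $b\in G$
$$
\PP(E_b\mid\cF,\cU_a)=\PP(E_b\mid\cF,U_G)\leq2\,\PP(E_b\mid\cF).
$$
The sum of these bounds over $b$ is $o(1)$. Averaging over $\cF$, we obtain
\begin{equation}\label{dec}
g(x)\leq2\,\PP\Big(\cU_a\setminus\bigcup_bE_b\Bigm|x\Big)+\negl.
\end{equation}

For item 1, let $E_b$ say that in the profile $(x\vee q,\sigma)$ the function $N_b$ exceeds $e^+$ somewhere on $\Gamma$. Lemma 1 gives the required bound. It remains to check that on the event in (\ref{dec}), $a$ is a common winner of $(x\vee q,\sigma)$. Let $s\in\Gamma$. If $X(s)\leq e^+(s)$, each individual has the same set of first $Ks$ alternatives in both profiles, so $a$ still leads at $s$. Otherwise the new count of $a$ is $e^+(s)$, which no opponent exceeds.

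For item 2, let $E_b$ say that $b$ defeats $a$ in $(x,\sigma)$. Given $\cF$, the individuals prefer $b$ to $a$ independently. The probability $\tilde p_i$ for individual $i$ is the fraction of the group of $b$ that he or she puts above $a$. The variables $\tilde p_i-p_i$ are independent and centred. By Hoeffding's bound for sampling without replacement, they are sub-Gaussian with variance parameter $1/(4|G|)$. So, outside a negligible event, both $\sum(\tilde p_i-p_i)$ and $\sum(1-2p_i)(\tilde p_i-p_i)$ are at most $\sqrt n$. By concavity, $\sum\tilde p_i(1-\tilde p_i)\leq(\frac16+o(1))n$. Bernstein's inequality now gives $\PP(E_b\mid\cF)\leq K^{-1-\eps+o(1)}$, and (\ref{dec}) completes the proof of Lemma 3.
\end{proof}

Let $\Pi=\{y:0\leq y_1\leq\dots\leq y_n,\ y\leq q\}$. A set of ordered vectors in $\mathbb R^n$ is called \emph{decreasing} if its indicator is a decreasing function on the ordered vectors.

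\begin{lm}
For every decreasing set $B$,
$$
\QQ(x\in B)\leq2\,\PP(x\in B\mid x\in\Pi)+\negl.
$$
\end{lm}
\begin{proof}
The vector $x\vee q$ determines $J=\{j:x_j\leq q_j\}$ and the coordinates of $x$ outside $J$. Given $x\vee q$, the coordinates in $J$ are uniform subject to $0\leq x_j\leq q_j$ and to the ordering of the whole vector.

Let $y$ be uniform on $\Pi$, and condition on its coordinates outside $J$. They are smaller than those of $x$. The minimum and the maximum of two ordered vectors are ordered, so (B) applies to the coordinates in $J$. Hence
$$
\PP(x\in B\mid x\vee q)\leq\PP(y\in B).
$$
By Lemmas 2 and 3,
$$
\PP(\cU_a,\,x\in B)\leq2\,\EE\big(g(x\vee q)1_B(x)\big)+\negl\leq2\,\PP(y\in B)\,\EE g(x\vee q)+\negl.
$$
Since $\EE g(x\vee q)\leq\EE g(x)=\PP(\cU_a)$, Lemma 4 follows.
\end{proof}

We now treat small, intermediate and large $n$ in turn.

\begin{lm}
Item 2 of the theorem holds, and $\QQ(\cC_a)\to1$ for $n\in\{1,2,4\}$.
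\end{lm}
\begin{proof}
A common winner is somebody's first choice, so it is undefeated if $n\leq2$. Let $n\geq3$ be fixed, and allow constants to depend on $n$. Put $k=\lceil n/2\rceil$ and $H_m=\sum_{j\leq m}1/j$. A defeat requires $n-k+1$ individuals, so
\begin{equation}\label{prod}
\prod_{j\geq k}p_j\leq\beta(x)\leq2^n\prod_{j\geq k}p_j.
\end{equation}

For large $K$ every $x$ is regular. By (\ref{q}), an admissible $x$ satisfies $x_j\leq2K^{-(1-\eps)/j}$ for all $j$. On the other hand, $g\to1$ on the event $x\leq q$, whose probability is at least $\prod q_j$. By Lemma 2 and (\ref{q}),
$$
\PP(\cU_a)=K^{-H_n+O(\eps)}.
$$

If $n=4$, then (\ref{prod}) gives $K\beta(x)\leq K^{-1/12+O(\eps)}$ for admissible $x$. So $\PP(\cU_a\setminus\cC_a)\leq K^{-H_4-1/12+O(\eps)}$, and $\QQ(\cC_a)\to1$.

Let $n\neq4$. On $\cU_a\cap\cC$, outside a negligible event, $x$ is admissible and $\beta(x)<K^{-1+\eps}$. Then $\prod_{j\geq k}x_j\leq2^nK^{-1+\eps}$. This is clear if $x_k<2/K$, and otherwise it follows from (\ref{prod}) and $p_j\geq x_j/2$. The points of $[0,1]^{n-k+1}$ with so small a product have volume $K^{-1+\eps+o(1)}$. Using admissibility for the other coordinates, we get
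$$
\PP(\cU_a\cap\cC)\leq K^{-H_{k-1}-1+O(\eps)}.
$$

For the reverse bound put $t_j=1/j$ for $j<k$, and $t_j=\frac{1-u}j+\frac u{k-1}$ for $j\geq k$. Since $\theta_n>0$ and $n-k+1>k-1$, we can choose $u\in(0,1)$ so that $\sum_{j\geq k}t_j=1$. The sequence $t_j$ is nonincreasing. So the event that $x_j\leq e^{-n}K^{-(1+\eps)t_j}$ for all $j$ has probability at least $K^{-H_{k-1}-1-O(\eps)}$. On it $x\leq q$ and $K\beta(x)\to0$, whence $\PP(\cU_a\cap\cC_a\mid x)\to1$.

As $H_{k-1}+1-H_n=\theta_n$ and $\eps$ is arbitrary, this proves Lemma 5.
\end{proof}

\begin{lm}
If $n\to\infty$ and $\ell/n\to h\in(0,\infty]$, then $\QQ(\cC)=o(1/n)$.
\end{lm}
\begin{proof}
Put $w=\lceil n^{2/3}\rceil$ and fix $1\leq j\leq n-w$. Let $\chi(t)=q_j+(t-j)(q_j-q_{j-1})$. By convexity, $\chi(i)\leq q_i$ for $i=0,\dots,n$. Let $\Omega$ consist of the vectors $y$ with $y_i=\chi(nu_i-w/2)$, where $0\leq u_1\leq\dots\leq u_n\leq1$ and $nu_i\leq i+w/2$ for all $i$. The pair $\Omega,\Pi$ satisfies the assumption of (B).

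The inequality $y_{j+w}<q_j$ means that $nu_{j+w}<(j+w)-w/2$. For a uniform ordered sample $u$, (C) bounds its probability by $2e^{-w^2/(2n)}$. The same bound holds for the probability that $nu_i>i+w/2$ for some $i$. So (B) and Lemma 4 give
$$
\QQ(x_{j+w}<q_j)=O(e^{-n^{1/3}/2})+\negl.
$$
Since $n=O(\ell)$, with $\QQ$-probability $1-o(1/n)$ we have
\begin{equation}\label{low}
p_j\geq q_{j-w}-1/K\quad\text{for all }j>w.
\end{equation}
By Lemma 2 it suffices to deduce from (\ref{low}) that $\beta(x)\geq K^{-1+\eps}$.

Let $h=\infty$. For $j\geq n/2$, (\ref{q}) gives $q_{j-w}=K^{-o(1)}$, so $p_j\geq q_{j-w}/2$. Also $\sum_{n/2\leq j\leq n}\frac1{j-w}\to\ln2$. The left inequality in (\ref{prod}), which is valid for every $n$, together with (\ref{q}) gives $\beta(x)\geq K^{-(1+\eps)\ln2-o(1)}$. This is enough.

Let $h<\infty$. For $t\in(0,1]$ define $\varphi_\eps(t)\in(0,t)$ by $D(t\|\varphi_\eps(t))=(1+\eps)h$. Replace $p_j$ by $(q_{j-w}-1/K)_+$ for $j>w$, and by $0$ for $j\leq w$. This does not increase $\beta$, and the new values are $\varphi_\eps(j/n)+o(1)$ uniformly in $j$. By the G\"artner--Ellis theorem, $\beta(x)\geq e^{-n(J_\eps+o(1))}$, where
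$$
J_\eps=\max_{\lambda\in\mathbb R}\int_0^1\Big(\lambda t-\ln\big(1+\varphi_\eps(t)(e^\lambda-1)\big)\Big)\,dt.
$$
The integral is concave in $\lambda$ and tends to $-\infty$ as $|\lambda|\to\infty$, also for $\eps=0$. So the maximum is attained, and $J_\eps\to J_0$ as $\eps\to0$.

For $\eps=0$ the integrand is at most $D(t\|\varphi_0(t))=h$. Equality holds only if $e^\lambda=\frac{t(1-\varphi_0(t))}{(1-t)\varphi_0(t)}$. This ratio tends to infinity as $t\to1$, because $\varphi_0(1)=e^{-h}<1$. Hence $J_0<h$. Choosing $\eps$ with $J_\eps<(1-\eps)h$ proves Lemma 6.
\end{proof}

In the next two lemmas $n/\ell\to\infty$. Put
$$
\tau=\sqrt{2\ell/n},\qquad Y(s)=\frac{X(s)-ns}{n\tau},\qquad\kappa=-f''=\frac1{4f^3}.
$$
Integrals without limits are over $[0,1]$. Note that $\int Y=(\frac n2-\sum x_i)/(n\tau)$. Formula (\ref{bar}) becomes
\begin{equation}\label{bar2}
e_\alpha(s)=ns+n\tau\big(\sqrt\alpha f(s)+o(1)\big).
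\end{equation}

\begin{lm}
For every fixed $\eta>0$,
$$
\QQ\big(\sup(Y-f)\geq\eta\big)\leq K^{-\eta^2+o(1)},\qquad
\QQ\Big(\int Y\geq\frac1{\sqrt6}-\eta\Big)\leq K^{-\gamma+8\eta+o(1)}.
$$
\end{lm}
\begin{proof}
Take $\eps<\eta$, and write $o_\eps(1)$ for quantities independent of $K$ that vanish as $\eps\to0$. Expressed through $X$ and $\sum x_i$, both events are decreasing sets of ordered vectors in $\mathbb R^n$.

Let $L$ be the set of ordered $x\in[0,1]^n$ with $x_j\leq q_j+\eps\tau$ for all $j$. The sets $L-\eps\tau(1,\dots,1)$ and $\Pi$ satisfy the assumption of (B). The shift changes $\int Y$ by $\eps$ and increases $\sup(Y-f)$ by at most $\eps+o(1)$. By Lemma 4 it therefore suffices to estimate, under $\PP(\,\cdot\mid L)$, the events
$$
\sup(Y-f)\geq\eta-2\eps\qquad\text{and}\qquad\int Y\geq\frac1{\sqrt6}-\eta-\eps.
$$

The event $L$ says that $X(s+\eps\tau)\geq e^+(s)$ for all $s$. Put $\psi=\sqrt{1+\eps}\,f-\eps$. By (\ref{bar2}), and since $Y\geq-\eps$ on $[0,\eps\tau]$,
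$$
\{Y\geq\psi+o(1)\}\subseteq L\subseteq\{Y\geq\psi-o(1)\},
$$
with deterministic error terms.

Let $y_0$ be the least concave majorant of $\psi$ that vanishes at $0$ and $1$. It equals $\psi$ on an interval $[\delta,1-\delta]$ and follows tangents of $\psi$ outside it. Here $\delta=o_\eps(1)$ and $\sup|y_0-f|=o_\eps(1)$. For $u>1$ the function $uy_0$ lies strictly above $\psi$, so (D) gives $\PP(L)\geq K^{-\cE(y_0)-o(1)}$.

Now apply the upper bound in (D). Each of the two conditional probabilities is at most $K^{-\inf\Delta(y)+o(1)}$, where $\Delta(y)=\cE(y)-\cE(y_0)$ and the infimum is over $y\geq\psi$ in the corresponding event. For such $y$ with $\cE(y)<\infty$, put $z=y-y_0$. Then $z\geq0$ on $[\delta,1-\delta]$, and integration by parts gives
$$
\Delta(y)=\cE(z)+2\sqrt{1+\eps}\int_\delta^{1-\delta}\kappa z\geq\cE(z)\geq\sup z^2.
$$
In the first event $\sup z\geq\eta-o_\eps(1)$. Letting $\eps\to0$ gives the first inequality.

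For the second we may assume $\sup|z|\leq1$, since $\gamma<1$. Let $\tilde\kappa=\kappa$ on $W$ and $\tilde\kappa=2/\omega$ elsewhere. Then $\tilde\kappa$ is bounded, and $0\leq\tilde\kappa\leq\kappa$ because $\kappa>2/\omega^3$ outside $W$. The function $z_*$ is continuously differentiable, and $f+z_*=\omega/4+s(1-s)/\omega$ on $W$. So $-z_*''=2/\omega-\tilde\kappa$ almost everywhere. Integration by parts also gives $\gamma=\cE(z_*)+2\int\tilde\kappa z_*$. By the convexity of $\cE$,
$$
\cE(z)\geq\cE(z_*)+2\int\Big(\frac2\omega-\tilde\kappa\Big)(z-z_*).
$$
Therefore
$$
\Delta(y)\geq\cE(z)+2\int\tilde\kappa z-o_\eps(1)\geq\gamma+\frac4\omega\int(z-z_*)-o_\eps(1).
$$
In the second event $\int(z-z_*)\geq-\eta-o_\eps(1)$. Since $\omega>\frac12$, letting $\eps\to0$ proves Lemma 7.
\end{proof}

\begin{lm}
We have $\sup|Y-f|\to0$ in $\QQ$-probability. For all sufficiently small fixed $\eta>0$,
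$$
\QQ\Big(\int Y\geq\frac1{\sqrt6}+\eta\Big)\geq K^{-\gamma-O(\sqrt\eta)-o(1)}.
$$
\end{lm}
\begin{proof}
Lemma 7 bounds $Y$ from above. Admissibility and (\ref{bar2}) give $Y\geq\sqrt{1-\eps}\,f-o(1)$ on $\Gamma$, where $\eps$ is arbitrary, and $Y(0)=Y(1)=0$. It remains to control $Y$ between the points of $\Gamma$.

The function $g$ depends only on the values of $X$ on $\Gamma$. Given these values, the points in each interval $(\frac{i-1}K,\frac iK]$ thus form a uniform sample under $\QQ$ as well. Suppose that an interval contains $\nu\geq1$ points. By (C), $Y$ deviates there from its chord by more than $\eta$ with probability at most $2e^{-4\eta^2n\ell/\nu}\leq\nu/(2\eta^2n\ell)$. These bounds add up to $o(1)$, which proves the first assertion.

Let $\cG$ record the points $x_i$ lying outside the interval $W$. Call $\cG$ \emph{good} if $|Y-f|\leq\eta$ outside the interior of $W$. Put $y_1=f+(1+\sqrt\eta)z_*$ and
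$$
L'=\{Y\geq f-2\eta\text{ on }W\},\qquad B=\{Y\geq y_1-2\eta\text{ on }W\}\subseteq L'.
$$
By the first assertion, $\cG$ is good and $L'$ holds with $\QQ$-probability $1-o(1)$.

Given $\cG$ and $L'$, the ordered points in $W$ are $\PP$-uniform on a set closed under $\wedge$ and $\vee$. Both $g$ and $1_B$ are decreasing. So (B) gives
$$
\QQ(B\mid\cG,L')=\frac{\EE(g1_B\mid\cG,L')}{\EE(g\mid\cG,L')}\geq\frac{\PP(B\mid\cG)}{\PP(L'\mid\cG)}.
$$

Let $\cG$ be good. Then $W$ contains $(|W|+o(1))n$ points, and the chord of $Y$ over $W$ is within $\eta$ of the constant $\omega/2$. Let $\tilde Y$ be $Y$ minus this chord. After rescaling, (D) applies to $\tilde Y$ under $\PP(\,\cdot\mid\cG)$, with rate $\int_Wy'^2$ for functions vanishing at the ends of $W$. This holds along any sequence of good values of $\cG$, so the estimates below are uniform.

The event $B$ contains $\{\sup_W|\tilde Y-(y_1-\omega/2)|<\eta\}$. Hence
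$$
\PP(B\mid\cG)\geq K^{-\int_Wf'^2-\gamma-O(\sqrt\eta)-o(1)}.
$$
On $L'$ we have $\tilde Y\geq f-\omega/2-3\eta$. Any $y$ of finite rate obeying this inequality satisfies
$$
\int_Wy'^2\geq\int_Wf'^2+2\int_W\kappa\,\Big(y-f+\frac\omega2\Big)\geq\int_Wf'^2-O(\eta).
$$
So $\PP(L'\mid\cG)\leq K^{-\int_Wf'^2+O(\eta)+o(1)}$.

Thus, with $\QQ$-probability at least $K^{-\gamma-O(\sqrt\eta)-o(1)}$, we have $Y\geq y_1-2\eta$ on all of $[0,1]$. In that case $\int Y\geq1/\sqrt6+\sqrt\eta\int z_*-2\eta$, which exceeds $1/\sqrt6+\eta$ for small $\eta$. This proves Lemma 8.
\end{proof}

We can now prove item 3. Before ordering, the differences $x_i-p_i$ are independent, centred and bounded by $1/K$. So $|\sum(x_i-p_i)|\leq\sqrt n$ outside a negligible event, which we discard together with that of Lemma 2. By Lemma 7 we may also assume $Y\leq f+1$, at a cost of $K^{-1+o(1)}$. This cost is immaterial because $\gamma<1$.

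Now $X(s)/n-s=O(\tau)$ on $\Gamma$, so the empirical distribution of the $p_i$ tends to the uniform one. Consequently
\begin{equation}\label{mom}
\frac n2-\sum p_i=\sqrt{2n\ell}\,\Big(\int Y+o(1)\Big),\qquad\sum p_i(1-p_i)=\Big(\frac16+o(1)\Big)n.
\end{equation}
Let $T$ be a sum of independent indicators with variance $V$, where $V/\ell\to\infty$. Kolmogorov's exponential bounds (see \cite{Pet}) give $\PP(T-\EE T>u\sqrt{2\ell V})=K^{-u_+^2+o(1)}$, uniformly for $u$ bounded above. Hence
\begin{equation}\label{beta}
\beta(x)=K^{-6(\int Y)_+^2+o(1)}.
\end{equation}

By Lemma 2 and (\ref{beta}), $\cC$ forces $\int Y\geq1/\sqrt6-\eps$. As $\eps$ is arbitrary, Lemma 7 gives $\QQ(\cC)\leq K^{-\gamma+o(1)}$.

Conversely, suppose that $\int Y\geq1/\sqrt6+\eps$. By (\ref{mom}), item 2 of Lemma 3 applies. Integrating it over such $x$ and using Lemma 8, we get $\QQ(\cC_a)\geq K^{-\gamma-O(\sqrt\eps)-o(1)}$. Since $\cC_a\subseteq\cC$, both probabilities are $K^{-\gamma+o(1)}$.

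By Lemma 8, $\int Y\to\pi/8$ in $\QQ$-probability. So $\ln\beta(x)/\ell\to-3\pi^2/32>-1+\eps$, and the assertion about $Z_a$ follows from Lemma 2.

Only the first assertion of item 1 remains. If it failed, $\QQ(\cC)$ would stay bounded away from zero along a sequence with $K\to\infty$ and $n\notin\{1,2,4\}$. Pass to a subsequence on which either $n$ is constant, or $n\to\infty$ and $\ell/n$ has a limit in $[0,\infty]$. This contradicts Lemma 5, Lemma 6 or item 3. The proof of the theorem is complete.
\end{proof}

The common winner need not be named in advance.

\begin{cor}
Under impartial culture,
$$
\lim_{K\to\infty}\ \sup_{n\notin\{1,2,4\}}\PP(\cC\mid\cU)=0.
$$
Moreover, $\PP(\cC\mid\cU)=K^{-\theta_n+o(1)}$ for fixed $n\notin\{1,2,4\}$, and $\PP(\cC\mid\cU)=K^{-\gamma+o(1)}$ if $n/\ln K\to\infty$. In particular, for $n\notin\{1,2,4\}$ and $K\to\infty$, any notion of consensus that guarantees a Condorcet winner covers a vanishing fraction of the profiles with a common winner.
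\end{cor}
\begin{proof}
Let $T$ be the number of common winners. By symmetry, $\QQ(\cC)=\EE(T1_{\cC})/\EE T$. So, if $T\leq t$ outside a negligible event, item 2 of Lemma 2 gives
$$
t^{-1}\QQ(\cC)-\negl\leq\PP(\cC\mid\cU)\leq t\,\QQ(\cC)+\negl.
$$
Every common winner is somebody's first choice, so we can always take $t=n$. By Lemmas 5 and 6, this settles the case of fixed $n$ and the case $n\to\infty$, $\ell/n\to h>0$.

Let $n/\ell\to\infty$, and let $s$ be a point of $\Gamma$ nearest to $\frac12$. By Lemma 2, outside a negligible event every common winner $b$ has $N_b(s)\geq e^-(s)$. By (\ref{bar2}) and Bernstein's inequality, the expected number of alternatives satisfying this inequality is at most $K^{\eps+o(1)}$. So (A) allows us to take $t=K^{2\eps}$, with $\eps$ arbitrary, and item 3 of Theorem 1 applies. Uniformity in $n$ follows by passing to subsequences as before.
\end{proof}

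\end{document}
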